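# Existence theorems for systems of variational inclusion problems under cohomological conditions, and their converses

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how far the convexity of solution sets can be weakened in existence theorems for systems of variational inclusion problems. For each $n$ we introduce a condition $(C_n)$ on the integral Čech cohomology of these sets, which is implied by acyclicity over any fixed field. Under the usual continuity and compactness assumptions, a system with any index set is solvable if each of its maps satisfies all the conditions $(C_n)$. For a map depending on only $n$ parameters, $(C_n)$ suffices. Conversely, we prove that $(C_n)$ is necessary for solvability with $n$ parameters among conditions on the cohomology groups of compact metric solution sets, provided the groups allowed in degrees 1 and 2 are direct sums of a torsion group and subgroups of $\mathbb Q$. For conditions that are the same in all degrees no proviso is needed, and we determine all classes of countable groups modulo which the Eilenberg–Montgomery theorem holds on Euclidean balls. We apply the results to bilevel problems.

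**Keywords** Systems of variational inclusion problems · Acyclic multivalued map · Eilenberg–Montgomery theorem · Čech cohomology · Bilevel problem

## 1 Introduction

Fix an index set $I$. For $i\in I$, let $X_i$ and $Y_i$ be nonempty convex subsets of locally convex spaces, and let $Z_i$ be a real topological vector space. Put $X=\prod X_i$ and $Y=\prod Y_i$. Given multivalued maps $A_i:X\times Y\multimap X_i$, $T_i:X\multimap Y_i$ and $G_i:X\times Y\times Y_i\multimap Z_i$, Lin [1] and Lin, Wang and Chuang [2] considered the following problem.

**(SVIP)** Find $(x,y)\in X\times Y$ such that, for every $i\in I$, we have $x_i\in A_i(x,y)$, $y_i\in T_i(x)$, and $0\in G_i(x,y,v)$ for all $v\in T_i(x)$.

Write $(y^i,w)$ for the point $y$ with its $i$th coordinate replaced by $w$. The solution set of the $i$th inclusion is
$$Q_i(x,y)=\{w\in T_i(x): 0\in G_i(x,(y^i,w),v)\text{ for all }v\in T_i(x)\}.$$
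When it depends only on $x$, we write $Q_i(x)$. Thus (SVIP) is a case of the collective fixed point problem.

**(FP)** Given convex sets $K_i$ and maps $F_i:K=\prod K_i\multimap K_i$, find $z\in K$ with $z_i\in F_i(z)$ for all $i$.

For real functions $\varphi_i$ on $X\times Y_i$, the choice
$$G_i(x,y,v)=(-\infty,\ \varphi_i(x,v)-\varphi_i(x,y_i)]\tag{1}$$
turns (SVIP) into the constraints of a bilevel problem.

**(BLP)** Minimize $f(x,y)$ subject to $x_i\in A_i(x,y)$ and $y_i\in\operatorname{argmin}_{v\in T_i(x)}\varphi_i(x,v)$ for all $i$.

The basic result of [2], Theorem 3.1 there, assumes that the solution sets are convex. The affineness assumptions in its applications serve to verify this. We ask which sets can take the place of convex ones.

The classical sufficient condition is acyclicity over a fixed field, due to Eilenberg and Montgomery [3] and Begle [4]. Park [5] treated compact acyclic maps in locally convex spaces. Debreu [6] and, recently, Blagojević and Schütte [7] applied the Eilenberg–Montgomery theorem to generalized games. Some nonacyclic values are allowed in [8–10], at the price of further information about the map, such as a factorization, multiplicities, or a small exceptional set. We consider hypotheses on the values alone.

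Let $H^j$ denote integral Čech cohomology. A group is *uniquely $p$-divisible* if multiplication by $p$ is bijective on it. For $n\ge1$ and a class $\mathcal W$ of nonempty compact spaces, consider the following condition.

**$(C_n)$** All members of $\mathcal W$ are connected, and there are a prime $p$ and integers $e\ge 0$ and $0\le k<n$ such that, for all $W\in\mathcal W$,

- $p^eH^j(W)$ is uniquely $p$-divisible for $1\le j\le k$;
- $H^j(W)$ is a torsion group for $k<j<n$.

Rationally acyclic sets satisfy $(C_n)$ with $k=0$. Sets acyclic over a field of characteristic $p$ satisfy it with $k=n-1$ and $e=0$.

In Section 3 we prove that these conditions give solutions of (FP) and (SVIP), under the usual continuity and compactness assumptions. The data $p,e,k$ may differ from one map of the system to another.

The main result is the converse in Section 4. Suppose that $\mathcal W$ is a class of compact metric spaces which contains the point and is defined by cohomology groups. Suppose also that its groups in degrees 1 and 2 are direct sums of a torsion group and subgroups of $\mathbb Q$. If $(C_n)$ fails, then some inclusion with $n$ parameters and solution sets in $\mathcal W$ gives an unsolvable problem. As a consequence we classify, without the restriction in low degrees, all conditions of the form "every reduced cohomology group lies in a given class of countable groups". To our knowledge, no such classification was known. Section 5 treats (BLP).

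## 2 Preliminaries

All spaces are Hausdorff, all groups are abelian, and single-valued maps between spaces are continuous. We abbreviate upper and lower semicontinuous to u.s.c. and l.s.c. A multivalued map is *continuous* if it is both, *closed* if its graph is closed, and *compact* if its range lies in a compact subset of its target. A closed compact map is u.s.c., and a u.s.c. map with compact values is closed.

We write $B^n$ for the unit ball, $S^{n-1}$ for its boundary, $\mathbb Z_p$ for the $p$-adic integers, and $\mathbb Z/p^\infty$ for $\mathbb Z[1/p]/\mathbb Z$.

We use the standard properties of Čech cohomology of compact pairs [11]: continuity under inverse limits, strong excision, the equality $H^*(\,\cdot\,;\mathbb Q)=H^*\otimes\mathbb Q$, and the Künneth formula. The group $H^1(W)$ is torsion-free. The cohomology groups of a compact metric space are countable.

**Theorem 2.1** (Hopf, see [12]) *Let $W$ be a compact metric space of dimension at most $k$, where $k\ge1$. Pulling back the generator of $H^k(S^k)$ gives a bijection from the homotopy classes of maps $W\to S^k$ onto $H^k(W)$.*

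For a countable set $J$, let $\mathcal E^q(J)$ be the one-point compactification of $J\times\mathbb R^q$. It is an inverse limit of finite wedges of spheres. Its reduced cohomology is the free group $\mathbb Z^{(J)}$, in degree $q$.

**Theorem 2.2** [13] *For $q\ge2$, the degrees on the individual spheres define an isomorphism $\pi_q(\mathcal E^q(J))\cong\operatorname{Hom}(\mathbb Z^{(J)},\mathbb Z)$.*

Let $\mathcal D(p,e)$ be the class of groups $\Lambda$ for which $p^e\Lambda$ is uniquely $p$-divisible. These classes increase with $e$. Put $\mathcal D(p)=\bigcup_e\mathcal D(p,e)$.

**Lemma 2.1** *A group lies in $\mathcal D(p,e)$ if and only if it is the direct sum of a group annihilated by $p^e$ and a uniquely $p$-divisible group. The class $\mathcal D(p)$ is closed under kernels, cokernels and extensions. Its members have no nonzero homomorphism to $\mathbb Z$.*

*Proof* Let $\Lambda\in\mathcal D(p,e)$. Then $\ker p^e\cap p^e\Lambda=0$. For $x\in\Lambda$ write $p^ex=p^{2e}y$; then $x-p^ey\in\ker p^e$. Hence $\Lambda=\ker p^e\oplus p^e\Lambda$. The converse is clear.

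Between groups of the two kinds, Hom and Ext vanish in both directions, because $p$ acts on them both nilpotently and bijectively. So homomorphisms and extensions respect the decomposition. The remaining assertions follow. □

**Lemma 2.2** *Let $p$ be a prime, and let $\mathcal G$ be a class of groups that is closed under isomorphisms and direct summands. If $\mathcal G\not\subseteq\mathcal D(p,e)$ for every $e$, then at least one of the following holds:*

*(α) for every integer $b_0$ there is $b$ with $b_0\le b\le\infty$ and $\mathbb Z/p^b\in\mathcal G$;*

*(β) there are $\Lambda\in\mathcal G$, $h\in\Lambda$ and a homomorphism $\lambda:\Lambda\to\mathbb Z_p$ with $\lambda(h)=1$.*

*Proof* Suppose that both fail. Choose $e$ such that $\mathbb Z/p^b\notin\mathcal G$ for $e<b\le\infty$. Let $\Lambda\in\mathcal G$, and let $\bar\Lambda$ be its quotient by the torsion subgroup.

Lifts of a basis of $\bar\Lambda/p\bar\Lambda$ form a $\mathbb Z/p^a$-basis of $\bar\Lambda/p^a\bar\Lambda$ for every $a$. If the basis were nonempty, one coordinate would give a homomorphism as in (β). Thus $\bar\Lambda$ is $p$-divisible.

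The $p$-primary part of $\Lambda$ has a basic subgroup $\Lambda_0$, that is, a pure direct sum of cyclic groups with divisible quotient. Moreover, bounded pure subgroups are direct summands; see [14] for both facts. Each cyclic summand of $\Lambda_0$ is therefore a summand of $\Lambda$. Hence $p^e\Lambda_0=0$ and $\Lambda=\Lambda_0\oplus\Lambda_1$.

The $p$-primary part of $\Lambda_1$ is divisible, so it is zero because $\mathbb Z/p^\infty\notin\mathcal G$. The torsion subgroup of $\Lambda_1$ and the quotient by it are now both $p$-divisible. So $\Lambda_1$ is uniquely $p$-divisible. This gives $\mathcal G\subseteq\mathcal D(p,e)$, a contradiction. □

Suppose that a compact space $D$ contains $S=S^{j-1}$. We write $u\in H^j(D,S)$ for the coboundary of the generator of $\tilde H^{j-1}(S)$. Equivalently, $u$ is the pullback of the generator of $H^j(B^j,S)$ by any map $D\to B^j$ that is the identity on $S$.

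**Lemma 2.3** *Let $\Lambda$ be a countable group and $j\ge2$. There is a compact metric space $W$ of dimension at most $j$ whose reduced cohomology is $\Lambda$ in degree $j$ and zero otherwise. For $j\ge3$ it can be chosen with the following properties.*

*(a) There are maps $\mu_m:W\to W$ for $m\ge1$, and $c_\xi:S^{j-1}\to W$ for $\xi\in\operatorname{Ext}(\Lambda,\mathbb Z)$, such that $\mu_m$ induces multiplication by $m$, $c_0$ is null-homotopic, and $\mu_mc_\xi\simeq c_{m\xi}$. If $D$ is the mapping cylinder of $c_\xi$, then the extension*
$$0\to\mathbb Zu\to H^j(D,S^{j-1})\to\Lambda\to0$$
*has class $\xi$.*

*(b) If $\Lambda$ is not a torsion group, then $W$ is the inverse limit of finite complexes $S^j=P_0\leftarrow P_1\leftarrow\cdots$. There are integers $m_r\ge1$ and classes $\sigma_r\in\pi_j(P_r)$ such that $\sigma_0=\mathrm{id}$ and $\sigma_{r+1}$ maps to $m_r\sigma_r$.*

*Proof* Choose an exact sequence
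$$0\to\mathbb Z^{(J')}\xrightarrow{R}\mathbb Z^{(J)}\to\Lambda\to0$$
with $J,J'$ countable. On the $x$th circle of $\mathcal E^1(J)$ choose disjoint open arcs indexed by $y\in J'$. Wrap the $y$th arc $R_{xy}$ times around the $y$th circle of $\mathcal E^1(J')$, using the constant map if $R_{xy}=0$. Send all other points to the base point.

For each $y$ only finitely many $R_{xy}$ are nonzero. So this defines a continuous map $\rho:\mathcal E^1(J)\to\mathcal E^1(J')$, and $\rho$ induces $R$. Let $W$ be the $(j-2)$-fold reduced suspension of the reduced mapping cone of $\rho$. It has the required dimension and cohomology.

(a) Let $\mu_m$ have degree $m$ in one suspension coordinate. The space $W$ is the cone of a map $\mathcal E^{j-1}(J)\to\mathcal E^{j-1}(J')$. By Theorem 2.2, the homomorphism
$$\operatorname{Hom}(\mathbb Z^{(J')},\mathbb Z)=\pi_{j-1}(\mathcal E^{j-1}(J'))\to\pi_{j-1}(W)$$
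factors through $\operatorname{coker}R^*=\operatorname{Ext}(\Lambda,\mathbb Z)$, and $\mu_m$ acts on its source by $m$. For the cylinder $D$ of an element $c$ of the source, $H^j(D,S^{j-1})$ is the cokernel of
$$(R,c):\mathbb Z^{(J')}\to\mathbb Z^{(J)}\oplus\mathbb Z.$$
Up to a fixed sign, this is the extension represented by $c$. This proves (a).

(b) Arrange that some generator $x_0\in J$ has infinite order in $\Lambda$. Choose $\phi:\Lambda\to\mathbb Q$ with $\phi(x_0)=1$. Exhaust $J$ and $J'$ by increasing finite sets $J_r,J'_r$ such that $J_0=\{x_0\}$, $J'_0=\emptyset$, and the relations in $J'_r$ involve only generators in $J_r$. These finite presentations give complexes $P_r$ with inverse limit $W$.

Each $P_r$ is simply connected and has reduced rational homology only in degree $j$. By the rational Hurewicz theorem, $\phi$ defines compatible elements
$$\phi_r\in\operatorname{Hom}(H^j(P_r),\mathbb Q)=\pi_j(P_r)\otimes\mathbb Q,$$
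with $\phi_0=\sigma_0\otimes1$. Suppose that $\sigma_r\otimes1=d\phi_r$ with $d\ge1$. Choose $m\ge1$ and $\sigma\in\pi_j(P_{r+1})$ with $\sigma\otimes1=md\phi_{r+1}$. The image of $\sigma$ differs from $m\sigma_r$ by an element of finite order $t$. Put $\sigma_{r+1}=t\sigma$ and $m_r=tm$. □

**Remark 2.1** A countable torsion-free group is a union of finitely generated free groups, so it is $H^1$ of an inverse limit of finite wedges of circles. Taking a wedge with shrinking summands, we see that every sequence $(\Lambda^j)_{j\ge1}$ of countable groups with $\Lambda^1$ torsion-free is the cohomology of a connected compact metric space. If $\Lambda^j=0$ for $j>N$, the space can be taken of dimension at most $N$.

## 3 Existence results for systems of variational inclusion problems

The first lemma modifies the sheaf-theoretic proof of the Vietoris–Begle theorem [11]. The groups that obstruct the conclusion need not vanish. It is enough that they have no nonzero homomorphism to $\mathbb Z$.

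**Lemma 3.1** *Let $M$ be compact, and let $\pi:M\to B^n$ be a surjection whose fibres satisfy $(C_n)$. Put $\partial M=\pi^{-1}(S^{n-1})$. Then*
$$\pi^*:H^n(B^n,S^{n-1};\mathbb Q)\to H^n(M,\partial M;\mathbb Q)$$
*is nonzero.*

*Proof* Let $U$ be the open ball and let $\mathcal F=R\pi_*\mathbb Z$, restricted to $U$. Its cohomology sheaf $\mathcal R^j$ has stalks $H^j(\pi^{-1}(x))$, and $\mathcal R^0=\mathbb Z$. Truncation gives an exact sequence of compactly supported hypercohomology groups
$$\mathbb H_c^{n-1}(\tau_{\ge1}\mathcal F)\xrightarrow{\delta}H^n_c(U)=\mathbb Z\xrightarrow{\pi^*}H^n(M,\partial M).$$
It suffices to prove that $\delta=0$. Consider also the exact sequence
$$\mathbb H_c^{n-1}(\tau_{[1,k]}\mathcal F)\to\mathbb H_c^{n-1}(\tau_{\ge1}\mathcal F)\to\mathbb H_c^{n-1}(\tau_{\ge k+1}\mathcal F).\tag{2}$$

For $1\le j\le k$ we have $\mathcal R^j=\ker p^e\oplus\operatorname{im}p^e$, and $p$ is invertible on the second summand. Both facts are checked on stalks. Hence $H^a_c(U;\mathcal R^j)\in\mathcal D(p,e)$ for all $a$. By Lemma 2.1 and the long exact sequences of the truncations, the first group in (2) lies in $\mathcal D(p)$. So $\delta$ vanishes on its image.

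For $k<j<n$ the sheaf $\mathcal R^j$ has torsion stalks. Since $H_c^a$ commutes with direct limits, $H_c^a(U;\mathcal R^j)$ is a torsion group. The last group in (2) has a finite filtration by subquotients of these groups, so it is torsion too. Thus $\delta$ factors through a torsion group, and $\delta=0$. □

**Definition 3.1** A compact u.s.c. map $F$ with nonempty closed values is *of type* (C) if one of the following holds.

1. The class of its values satisfies $(C_n)$ for every $n$.
2. For some $n$ we have $F=F'\circ\psi$, where $\psi$ is a single-valued map into a convex set of dimension at most $n$, and $F'$ is a compact u.s.c. map on that set whose values satisfy $(C_n)$.

In particular, compact u.s.c. maps with nonempty closed convex values are of type (C).

**Theorem 3.1** *For each $i\in I$, let $K_i$ be a nonempty convex subset of a locally convex space, and let $F_i:K\multimap K_i$ be of type* (C). *Then* (FP) *has a solution.*

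*Proof* Choose compact sets $C_i\subseteq K_i$ containing the range of $F_i$, and that of $F_i'$ in case 2 of the definition. Put $C=\prod C_i$.

Suppose first that $I$ is finite. For each convex neighbourhood $V$ of $0$ there is a Schauder projection: a map $\kappa:C\to\Delta$ into a polytope $\Delta\subseteq K$, with $\kappa(z)-z\in V$ for all $z$.

A nonempty compact convex set of dimension at most $n$ is homeomorphic to a retract of $B^n$. Apply this to $\Delta$ in case 1, and to the convex hull of $\psi(\Delta)$ in case 2. In both cases we can write $F_i|_\Delta=\Phi_i\circ\psi_i$. Here $\psi_i:\Delta\to B^{n_i}$ is single-valued, and $\Phi_i:B^{n_i}\multimap C_i$ is u.s.c. with values satisfying $(C_{n_i})$.

Let $M$ be the product of the graphs of the $\Phi_i$. Let $\pi:M\to B=\prod B^{n_i}\subset\mathbb R^N$ be the projection, where $N=\sum n_i$, and put $\partial M=\pi^{-1}(\partial B)$. By Lemma 3.1 and the Künneth formula, the map
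$$\pi:(M,\partial M)\to(\mathbb R^N,\mathbb R^N\setminus\{0\})$$
is nonzero on rational cohomology.

Define $g:M\to B$ by $g((t_i,z_i)_i)=(\psi_i\kappa(z))_i$. Suppose that $\pi-g$ has no zero. Then $\pi-sg$, $0\le s\le1$, has no zero on $\partial M$. It therefore deforms $\pi$, as a map of pairs, into $\mathbb R^N\setminus\{0\}$, which is impossible.

Hence there is $z\in C$ with $z_i\in F_i(\kappa(z))$ for all $i$. Let $V$ shrink and pass to a convergent subnet of these points. Since the $F_i$ are closed, the limit solves (FP).

For arbitrary $I$, the sets $\{z\in C:z_i\in F_i(z)\}$ are closed in $C$. Given finitely many indices, fix the other coordinates at points of the $C_i$. This preserves type (C), so the finite case shows that the sets have the finite intersection property. Compactness of $C$ completes the proof. □

**Theorem 3.2** *For each $i\in I$, suppose that*

*(i) $A_i$ is compact and u.s.c., $T_i$ is compact and continuous, and both have nonempty closed values;*

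*(ii) $G_i$ is closed and $Q_i$ has nonempty values;*

*(iii) $A_i$ and $Q_i$ each satisfy one of the two alternatives of Definition 3.1.*

*Then the solutions of* (SVIP) *form a nonempty compact set.*

*Proof* Let $w^\alpha\in Q_i(x^\alpha,y^\alpha)$ and $(x^\alpha,y^\alpha,w^\alpha)\to(x,y,w)$. Then $w\in T_i(x)$. Given $v\in T_i(x)$, lower semicontinuity provides a subnet and points $v^\alpha\in T_i(x^\alpha)$ tending to $v$. Since $G_i$ is closed, $0\in G_i(x,(y^i,w),v)$.

Thus $Q_i$ is closed and compact, and so it is of type (C). Apply Theorem 3.1 to all the maps $A_i$ and $Q_i$ on $X\times Y$. The solution set is closed and lies in a product of compact sets. □

**Remark 3.1** Suppose that $G_i$ depends on $y$ only through $y_i$. Then Theorem 3.2 extends Theorem 3.1 of [2], whose hypotheses make $Q_i(x)$ nonempty and convex.

**Remark 3.2** Theorem 3.1 differs from the theorems for maps acyclic over a fixed field in two ways. First, different maps of a system may be acyclic over fields of different characteristics. Second, the values need not be acyclic over any field.

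For instance, the dyadic solenoid $\Sigma_2$ has $H^1=\mathbb Z[1/2]$. The class consisting of all rationally acyclic compacta, $\Sigma_2$ and $\Sigma_2\vee\mathbb RP^2$ satisfies $(C_n)$ for all $n$; for $n\ge2$ take $k=1$, $p=2$, $e=0$. The last of these spaces is acyclic over no field.

## 4 Converse results

**Definition 4.1** A *cohomological class* is a class $\mathcal W$ of nonempty compact metric spaces which contains the point and has the following property: if $W\in\mathcal W$, and $W'$ is compact metric with $H^j(W')\cong H^j(W)$ for all $j$, then $W'\in\mathcal W$. We use one restriction in low degrees.

**(L)** For $W\in\mathcal W$ and $j=1,2$, the group $H^j(W)$ is a direct sum of a torsion group and subgroups of $\mathbb Q$.

Condition (L) allows all finitely generated groups and all torsion groups. It says nothing about degrees $j\ge3$.

If $(C_n)$ fails, we shall construct a multivalued retraction of a ball onto its boundary. A value with nontorsion cohomology is placed at the centre. To attach it, the fundamental class of the boundary must extend to a class that becomes more and more divisible near the centre. We expand the reciprocals of the required divisors in partial fractions and treat each prime in a separate region. Replacing discs by Moore spaces to make a class divisible is an idea from dimension theory, going back to Pontryagin, and Lemma 2.2 resembles Bockstein's reduction to basic groups; see [15].

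Let $1=d_0,d_1,\dots$ be positive integers such that each $m_r=d_{r+1}/d_r$ is an integer. Fix partial fraction expansions
$$\frac1{d_r}=s_r+\sum_p\theta_{p,r}.\tag{3}$$
Here $s_r\in\mathbb Z$, the denominator of $\theta_{p,r}$ is the $p$-part of $d_r$, and $\theta_{p,r}=0$ if $p\nmid d_r$. Since $1/d_r-\theta_{p,r}\in\mathbb Z_p$, the number
$$t_{p,r}=m_r\theta_{p,r+1}-\theta_{p,r}$$
lies in $\mathbb Z[1/p]\cap\mathbb Z_p=\mathbb Z$.

**Lemma 4.1** *Let $p$ be a prime, $j\ge1$ and $S=S^{j-1}$. Let $\mathcal G$ be an isomorphism-closed class of countable groups containing $0$. Suppose that one of the following holds:*

- *$j\ge2$ and $\mathcal G$ satisfies (α);*
- *$\mathcal G$ satisfies (β) with $\operatorname{Hom}(\Lambda,\mathbb Z)=0$, and with $\Lambda\subseteq\mathbb Q$ if $j\le2$.*

*Then there are compact metric spaces $D_r\supseteq S$ of dimension at most $j$, maps $\beta_r:D_{r+1}\to D_r$ equal to the identity on $S$, and classes $w_r\in H^j(D_r,S)$ such that*

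*(a) the reduced cohomology of $D_r$ is concentrated in degree $j$ and belongs to $\mathcal G$;*

*(b) $m_rw_{r+1}=\beta_r^*w_r+t_{p,r}u$;*

*(c) if $p\nmid d_r$, there is a map $\gamma_r:B^j\to D_r$, equal to the identity on $S$, with $\gamma_r^*w_r=0$.*

*Proof* **Case (α).** Regard $S$ as the unit sphere of $\mathbb C\times\mathbb R^{j-2}$. Let $[m]:S\to S$ multiply the argument of the first coordinate by $m$. Let $D(b)$ be the mapping cone of $[p^b]$, so that $D(0)=B^j$.

The identity on $S$ and the cone of $[p]$ define a map $D(b+1)\to D(b)$. Let $D(\infty)$ be the inverse limit. Then
$$H^j(D(b),S)=p^{-b}\mathbb Zu,\qquad H^j(D(\infty),S)=\mathbb Z[1/p]u,$$
and the maps induce the inclusions. For $b\le\infty$, the reduced cohomology of $D(b)$ is $\mathbb Z/p^b$, in degree $j$.

Choose a nondecreasing sequence $b_r\le\infty$ with $\mathbb Z/p^{b_r}\in\mathcal G$. We require that $b_r$ be at least the exponent of $p$ in $d_r$, and that $b_r=0$ if $p\nmid d_r$. Take $D_r=D(b_r)$, $w_r=\theta_{p,r}u$ and $\gamma_r=\mathrm{id}$. Then (a)–(c) hold.

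**Case (β).** Define
$$\chi_r:\Lambda\to\mathbb Q_p/\mathbb Z_p=\mathbb Z[1/p]/\mathbb Z,\qquad\chi_r(x)=\lambda(x)/d_r,$$
so that $\chi_r=m_r\chi_{r+1}$. Put
$$E_r=\{(a,x)\in\mathbb Z[1/p]\times\Lambda:\ a\equiv\chi_r(x)\bmod\mathbb Z\}.$$
This is an extension of $\Lambda$ by the group generated by $(1,0)$. Its class $\xi_r\in\operatorname{Ext}(\Lambda,\mathbb Z)$ satisfies $\xi_r=m_r\xi_{r+1}$. If $p\nmid d_r$, then $\chi_r=0$, $\xi_r=0$ and $E_r=\mathbb Z\oplus\Lambda$.

Suppose $j\ge3$. Let $D_r$ be the mapping cylinder of the map $c_{\xi_r}$ of Lemma 2.3(a). The homotopy $\mu_{m_r}c_{\xi_{r+1}}\simeq c_{\xi_r}$ extends $\mu_{m_r}$ to a map $\beta_r:D_{r+1}\to D_r$ that is the identity on $S$. If $p\nmid d_r$, a null-homotopy of $c_0$ gives $\gamma_r$.

Suppose $j=1$. The compact group $W=\operatorname{Hom}(\Lambda,\mathbb R/\mathbb Z)$ is an inverse limit of circles, and $H^1(W)=\Lambda$. Let $D_r$ be the cylinder of the map $S^0\to W$ with values $0$ and $\chi_r$. A class in $H^1(D_r,S^0)$ is given by a character $x\in\Lambda$ of $W$ together with a real lift of $\chi_r(x)$, so this group is $E_r$. Multiplication by $m_r$ on $W$ gives $\beta_r$. If $p\nmid d_r$, the two arcs of the cylinder meet at $0$ and give $\gamma_r$. For $j=2$, take the unreduced suspensions of these spaces and maps.

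In all cases we may identify $H^j(D_r,S)$ with $E_r$ as an extension, with $u=(1,0)$. The homomorphism $\beta_r^*$ fixes $u$ and induces multiplication by $m_r$ on $\Lambda$. Since $\operatorname{Hom}(\Lambda,\mathbb Z)=0$, only one homomorphism does this. Therefore
$$\beta_r^*(a,x)=(a,m_rx).$$
Put $w_r=(\theta_{p,r},h)$, which lies in $E_r$ because $\lambda(h)=1$. Then
$$m_rw_{r+1}=(\theta_{p,r}+t_{p,r},\,m_rh)=\beta_r^*w_r+t_{p,r}u.$$
If $p\nmid d_r$, then $w_r=(0,h)$, and $\gamma_r^*:\mathbb Z\oplus\Lambda\to\mathbb Z$ vanishes on $\Lambda$. This proves (c). □

**Theorem 4.1** *Let $\mathcal W$ be a cohomological class that satisfies* (L) *but not $(C_n)$. Then there are an integer $0\le k<n$, a compact metric space $M$, and maps $\pi:M\to B^{k+1}$ and $g:M\to S^k$ such that*

*(i) $\pi^{-1}(x)\in\mathcal W$ for every $x\in B^{k+1}$;*

*(ii) $g=\pi$ on $\pi^{-1}(S^k)$.*

*If the members of $\mathcal W$ have no cohomology above a fixed degree, then $M$ can be taken finite dimensional.*

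*Proof* Suppose that some member is a disjoint union of nonempty compact sets $W_-$ and $W_+$. Attach an arc to each part. Let $\pi$ send $W_-\cup W_+$ to $0$ and the arcs homeomorphically onto $[-1,0]$ and $[0,1]$. Let $g=\pm1$ on the two parts. This settles the case, with $k=0$. From now on all members are connected.

**Step 1. Direct summands suffice.** It is enough to obtain (ii) and the following weaker form of (i):

(i′) The fibres are points, except over countably many disjoint locally compact sets $O_\nu$. Over each $O_\nu$ there is a continuous section $\eta_\nu$ of $\pi$. The fibres over $O_\nu$ have the same reduced cohomology, and this is a graded direct summand of the reduced cohomology of a member of $\mathcal W$.

Indeed, by Remark 2.1 a complementary summand is realized by a compact set $R_\nu$ in the unit ball of $\ell^2$, with $0\in R_\nu$. Choose continuous functions $\varepsilon_\nu:O_\nu\to(0,1/\nu]$ vanishing at infinity. Replace $M$ by
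$$(M\times\{0\})\cup\bigcup_\nu\{(\eta_\nu(x),\varepsilon_\nu(x)z):x\in O_\nu,\ z\in R_\nu\},$$
and compose $\pi$ and $g$ with the projection to $M$.

This set is compact, since the second coordinate tends to $0$ when $\nu\to\infty$ or when $x$ leaves the compact subsets of $O_\nu$. A fibre over $O_\nu$ is replaced by its wedge with $R_\nu$, which belongs to $\mathcal W$.

**Step 2. Choice of groups.** Let $\mathcal G_j$ be the class of groups isomorphic to direct summands of the groups $H^j(W)$, $W\in\mathcal W$.

If $\mathbb Z\in\mathcal G_j$ for some $1\le j<n$, take $k=j$, $M=S^j\times[0,1]$, $\pi(z,t)=tz$ and $g(z,t)=z$. This satisfies (i′) and (ii). So we may assume that $\operatorname{Hom}(\Lambda,\mathbb Z)=0$ for all $\Lambda\in\mathcal G_j$ and $1\le j<n$.

Since $(C_n)$ fails, there is a largest $k$ with $1\le k<n$ such that $\mathcal G_k$ contains a nontorsion group $\Gamma$. For the same reason, every prime $p$ has a degree $j(p)\in\{1,\dots,k\}$ such that $\mathcal G_{j(p)}$ lies in no $\mathcal D(p,e)$.

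By Lemma 2.2, $\mathcal G_{j(p)}$ satisfies (α) or (β). In case (α), $j(p)\ge2$ because $H^1$ is torsion-free. In case (β) with $j(p)\le2$, extend $\lambda$ by zero to the whole cohomology group. By (L), it takes a unit value on some summand contained in $\mathbb Q$. We restrict to that summand and rescale $\lambda$. Thus Lemma 4.1 applies to every prime.

If $k\ge3$, apply Lemma 2.3(b) to $\Gamma$ to obtain $P_r$, $\sigma_r$ and $m_r$. Put $d_r=m_0\cdots m_{r-1}$.

If $k\le2$, use (L) to take $\Gamma=\bigcup_r d_r^{-1}\mathbb Z\subseteq\mathbb Q$, with $d_0=1$ and $d_r\mid d_{r+1}$. Let $P_r=S^k$, with bonding maps of degree $m_r=d_{r+1}/d_r$, and let $\sigma_r=\mathrm{id}$.

In both cases $P=\varprojlim P_r$ has reduced cohomology $\Gamma$ in degree $k$, and
$$P_0=S^k,\qquad\sigma_0=\mathrm{id},\qquad\sigma_{r+1}\mapsto m_r\sigma_r.\tag{4}$$
For this sequence $(d_r)$, let $D_{p,r}$, $\beta_{p,r}$, $\gamma_{p,r}$ and $w_{p,r}$ be given by Lemma 4.1.

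**Step 3. Modified spheres.** Let $L_p=S^{k-j(p)}$ if $j(p)<k$, and let $L_p$ be a point otherwise. Embed the tubes $L_p\times2B^{j(p)}$ disjointly in $S^k$, with diameters less than 1 and tending to 0.

Define $q:S^k\to S^k$ as follows. It collapses each disc $\{l\}\times B^{j(p)}$ to its centre, stretches the surrounding annulus radially over $\{l\}\times 2B^{j(p)}$, and is the identity outside the tubes. Then $q$ is continuous and has degree 1. Its fibres are points and discs.

For a finite set $\Pi$ of primes, let $S(\Pi,r)$ be obtained from $S^k$ by replacing $L_p\times B^{j(p)}$ with $L_p\times D_{p,r}$ for each $p\in\Pi$. The gluing is along $L_p\times S^{j(p)-1}$. This compact metric space has dimension at most $k$. It projects to $S^k$ by $(l,z)\mapsto(l,0)$ on the new pieces and by $q$ elsewhere.

Let $\Pi_r$ be the set of prime divisors of $d_r$, and put
$$M_r=S(\Pi_r,r),\qquad N_r=S(\Pi_{r+1},r).$$
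The maps $\gamma_{p,r}$ for $p\in\Pi_{r+1}\setminus\Pi_r$, and the maps $\beta_{p,r}$ for $p\in\Pi_{r+1}$, give a diagram
$$S^k=M_0\xrightarrow{\gamma_0}N_0\xleftarrow{\beta_0}M_1\xrightarrow{\gamma_1}N_1\xleftarrow{\beta_1}\cdots.\tag{5}$$
All its maps commute with the projections to $S^k$.

**Step 4. Divisibility.** Choose maps $D_{p,r}\to B^{j(p)}$ that are the identity on $S^{j(p)-1}$. Together with the identity on the rest, they give a map $S(\Pi,r)\to S^k$, unique up to homotopy. Let $\omega$ be the pullback of the generator of $H^k(S^k)$. The maps in (5) preserve $\omega$.

For $p\in\Pi$ and $w\in H^{j(p)}(D_{p,r},S^{j(p)-1})$, let $\hat w\in H^k(S(\Pi,r))$ be the class obtained by excision from $[L_p]\times w$. Here $[L_p]$ generates the top cohomology of $L_p$. We choose its sign so that its product with the generator of $H^{j(p)}(B^{j(p)},S^{j(p)-1})$ gives the generator of $H^k(S^k)$. Then $\hat u=\omega$ for every $p$.

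Put
$$v_r=s_r\omega+\sum_{p\in\Pi_r}\hat w_{p,r}\in H^k(M_r),\qquad v'_r=s_r\omega+\sum_{p\in\Pi_{r+1}}\hat w_{p,r}\in H^k(N_r).$$
By (3),
$$m_rs_{r+1}+\sum_pt_{p,r}=\frac{m_r}{d_{r+1}}-\sum_p\theta_{p,r}=s_r,$$
and $t_{p,r}=0$ for $p\notin\Pi_{r+1}$. Parts (b) and (c) of Lemma 4.1 therefore give
$$v_0=\omega,\qquad\gamma_r^*v'_r=v_r,\qquad\beta_r^*v'_r=m_rv_{r+1}.$$

By Theorem 2.1, $v'_r$ is represented by a map $f_r:N_r\to S^k$. By the same theorem,
$$f_0\gamma_0\simeq q,\qquad f_r\beta_r\simeq[m_r]\circ f_{r+1}\gamma_{r+1},\tag{6}$$
where $[m_r]$ is a self-map of $S^k$ of degree $m_r$.

**Step 5. Filling in the centre.** Form a space $\Omega$ from the spaces $N_r$ and the cylinders $M_r\times[r,r+1]$. Glue $M_r\times\{r+1\}$ to $N_r$ by $\gamma_r$, and $M_{r+1}\times\{r+1\}$ to $N_r$ by $\beta_r$. Then $\Omega$ is locally compact, separable and metrizable. It has a projection $\mathrm{pr}:\Omega\to S^k$ and a proper height function $\tau:\Omega\to[0,\infty)$.

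Let $\Theta$ be the mapping telescope of $P_0\leftarrow P_1\leftarrow\cdots$. The inverse limit of the finite telescopes under their natural retractions is a compact metric space $\bar\Theta=\Theta\cup P$. It has a retraction $\varrho:\bar\Theta\to P_0=S^k$.

Define $\zeta:\Omega\to\Theta$ as follows.

- On $N_r$, let $\zeta=\sigma_rf_r$, with values in $P_r$.
- On $M_0\times[0,1]$, let $\zeta$ be a homotopy in $P_0$ from $q$ to $f_0\gamma_0$.
- On $M_{r+1}\times[r+1,r+2]$, let $\zeta$ be a homotopy from $\sigma_rf_r\beta_r$ to $\sigma_{r+1}f_{r+1}\gamma_{r+1}$ inside the mapping cylinder of $P_{r+1}\to P_r$.

These homotopies exist by (4) and (6). As $\tau(z)\to\infty$, the points $\zeta(z)$ accumulate only on $P$. Hence
$$M=\{(z,\zeta(z)):z\in\Omega\}\cup(\{\infty\}\times P)$$
is closed in the compact metric space $(\Omega\cup\{\infty\})\times\bar\Theta$.

Define
$$\pi(z,\zeta(z))=\frac{\mathrm{pr}(z)}{1+\tau(z)},\qquad\pi(\{\infty\}\times P)=0,\qquad g(z,z')=\varrho(z').$$
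Both maps are continuous. The set $\pi^{-1}(S^k)$ is a copy of $M_0\times\{0\}$, and there $g=q=\pi$. This proves (ii).

The fibre over $0$ is $P$. In the coordinates $(\mathrm{pr},\tau)$, the other fibres that are not points lie over the sets $L_p\times(r,r+1)$ and $L_p\times\{r\}$, where $L_p$ is the core of its tube. Over each of these sets the fibre is a fixed disc or a fixed one of the spaces $D_{p,r'}$. A point of $S^{j(p)-1}$ gives a section. This proves (i′).

Finally, suppose that the cohomology of the members vanishes above a fixed degree. Then the spaces $R_\nu$ can be taken of bounded dimension, and $M$ is a countable union of compact sets of bounded dimension. So $M$ is finite dimensional by the sum theorem [12]. In the disconnected case, first replace the member by a finite dimensional space with the same groups, namely the wedge of its space of components with a space from Remark 2.1. □

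We can now state the main theorem.

**Theorem 4.2** *Let $\mathcal W$ be a cohomological class satisfying* (L), *and let $n\ge1$. The following are equivalent.*

*(a) $\mathcal W$ satisfies $(C_n)$.*

*(b)* (SVIP) *has a solution whenever (i) and (ii) of Theorem 3.2 hold, $\dim X\le n$, each $A_i$ has convex values, and each $Q_i$ depends only on $x$ and has values in $\mathcal W$.*

*(c) Statement (b) holds in the special case where $I$ is a singleton, $X=B^n$, $Y$ is the Hilbert cube, $T(x)=Y$, $A$ is single-valued, and $G$ has the form (1) with $\varphi$ continuous.*

*Consequently, $\mathcal W$ satisfies $(C_n)$ for all $n$ if and only if every problem* (SVIP) *satisfying (i) and (ii), in which all $A_i$ and $Q_i$ have values in $\mathcal W$, has a solution.*

*Proof* Theorem 3.2 gives (a)⇒(b), and (b)⇒(c) is clear.

Suppose that (a) fails, and take $M,\pi,g$ from Theorem 4.1. Embed $M$ in $Y$ and extend $g$ to a map $\bar g:Y\to B^{k+1}\subseteq B^n$. Write $x'$ for the orthogonal projection of $x\in B^n$ to $B^{k+1}$.

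Let $\varphi$ be the distance in $B^n\times Y$ to the compact set
$$\{(x,y):y\in M,\ \pi(y)=x'\},$$
and put $A(x,y)=-\bar g(y)$. Then $Q(x)=\pi^{-1}(x')\in\mathcal W$.

A solution $(x,y)$ would have $y\in M$, $x=-g(y)\in S^k$ and $\pi(y)=x$. By Theorem 4.1(ii), $g(y)=x$, which is impossible. So (c) fails.

The last assertion follows from Theorem 3.2 and from (c)⇒(a). □

When the same groups are allowed in every degree, (L) is not needed.

**Theorem 4.3** *Let $\mathcal C$ be any isomorphism-closed class of countable groups containing $0$. Call a nonempty compact set $\mathcal C$-acyclic if all its reduced cohomology groups belong to $\mathcal C$. The following are equivalent.*

*(a) Either all members of $\mathcal C$ are torsion groups, or there are a prime $p$ and an integer $e\ge0$ such that $p^e\Lambda$ is uniquely $p$-divisible for all $\Lambda\in\mathcal C$.*

*(b)* (FP) *has a solution for every family of compact u.s.c. maps with $\mathcal C$-acyclic values, the $K_i$ being nonempty convex subsets of locally convex spaces.*

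*(c) Every u.s.c. self-map of a Euclidean ball, of any dimension, with $\mathcal C$-acyclic values has a fixed point.*

*Proof* Assume (a). A disconnected compact space has $\mathbb Z$ as a summand of $\tilde H^0$, so $\mathcal C$-acyclic sets are connected. They satisfy $(C_n)$ with $k=0$ or $k=n-1$. Theorem 3.1 gives (b), and (b) implies (c).

Suppose that (a) fails. Let $\mathcal W$ consist of the compact metric spaces whose reduced cohomology is concentrated in degree 3 and belongs to $\mathcal C$. This class satisfies (L) but not $(C_4)$.

Theorem 4.1 gives a finite dimensional $M$. Embed it in a Euclidean ball $Y$ and extend $g$ to $\bar g:Y\to B^{k+1}$. The map $F(y)=\pi^{-1}(-\bar g(y))$ is u.s.c. and has $\mathcal C$-acyclic values. A fixed point would satisfy $\pi(y)=-g(y)\in S^k$, contrary to Theorem 4.1(ii). □

**Remark 4.1** In Theorem 4.3, the class of countable torsion groups cannot be enlarged. In this sense rational acyclicity is optimal. Acyclicity in characteristic $p$ is never optimal: it is the case $e=0$ of a strictly increasing sequence of sufficient conditions. The union of that sequence is no longer sufficient.

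**Remark 4.2** Let $\Sigma_2$ and $\Sigma_3$ be the dyadic and triadic solenoids. By Theorem 3.2, one inclusion of a system may have solution sets that are points or copies of $\Sigma_2$, while another has points or copies of $\Sigma_3$. If a single inclusion may have solution sets with the cohomology of a point, of $\Sigma_2$ or of $\Sigma_3$, then $(C_2)$ fails. So there is an unsolvable problem with $X$ a disc, although each of its solution sets is acyclic over some field.

**Remark 4.3** The order of the degrees matters. Besides acyclic sets, allow sets whose only nonzero reduced groups are $H^3=\mathbb Z[1/2]$ and $H^4=\mathbb Z/2^\infty$. Then every $(C_n)$ holds. If the two groups are interchanged, then $(C_4)$ holds and $(C_5)$ fails. In that case the problems in Theorem 4.2(b) are always solvable with four parameters, but not with five.

**Remark 4.4** We do not know whether (L) can be removed from Theorem 4.2. Also, the converse results concern hypotheses on the cohomology groups of the solution sets only. They do not exclude existence theorems that use other information, such as the generalized convexity of $G_i$ in its last variable assumed in [1,2].

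## 5 Applications to bilevel problems

Let $Z_0$ be a real topological vector space with a closed convex pointed cone $C_0$. A point $z$ of a set $E\subseteq Z_0$ is *efficient* if $E\cap(z-C_0)=\{z\}$. As in [2], $Min(E/C_0)$ denotes the set of efficient points.

**Theorem 5.1** *Assume (i)–(iii) of Theorem 3.2, and let $\mathcal S$ be the solution set of* (SVIP). *If $f:X\times Y\multimap Z_0$ is u.s.c. with nonempty compact values, then $Min(f(\mathcal S)/C_0)\ne\emptyset$.*

*Proof* By Theorem 3.2, $\mathcal S$ is nonempty and compact, and hence so is $E=f(\mathcal S)$. For a chain in $E$, the nonempty compact sets $E\cap(z-C_0)$ are nested. A common point is a lower bound of the chain. Zorn's lemma gives a minimal element. □

**Corollary 5.1** *Let $\mathcal W$ be a cohomological class satisfying* (L), *and let $n\ge1$. Consider all problems* (BLP) *such that*

*(i) $\dim X\le n$ and $f:X\times Y\to\mathbb R$ is l.s.c.;*

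*(ii) $A_i$ and $T_i$ satisfy (i) of Theorem 3.2, and $A_i$ has convex values;*

*(iii) $\varphi_i$ is continuous, and every set $\operatorname{argmin}_{v\in T_i(x)}\varphi_i(x,v)$ belongs to $\mathcal W$.*

*All these problems have optimal solutions if and only if $\mathcal W$ satisfies $(C_n)$.*

*Proof* Define $G_i$ by (1). It is closed, and $Q_i(x)$ is the set of lower level minimizers. If $(C_n)$ holds, the feasible set is nonempty and compact by Theorem 3.2, so $f$ attains its minimum there. If $(C_n)$ fails, the example in the proof of Theorem 4.2 satisfies (i)–(iii) with $f=0$ and has no feasible point. □

**Remark 5.1** Corollary 4.1 of [2] assumes affine lower level objectives and convex lower level feasible sets. Corollary 5.1 needs neither assumption, and its sufficiency part does not use (L).

## References

1. Lin, L.J.: Systems of generalized quasivariational inclusions problems with applications to variational analysis and optimization problems. J. Glob. Optim. **38**, 21–39 (2007)
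2. Lin, L.J., Wang, S.Y., Chuang, C.S.: Existence theorems of systems of variational inclusion problems with applications. J. Glob. Optim. **40**, 751–764 (2008)
3. Eilenberg, S., Montgomery, D.: Fixed point theorems for multi-valued transformations. Amer. J. Math. **68**, 214–222 (1946)
4. Begle, E.G.: A fixed point theorem. Ann. of Math. **51**, 544–550 (1950)
5. Park, S.: Some coincidence theorems on acyclic multifunctions and applications to KKM theory. In: Tan, K.K. (ed.) Fixed Point Theory and Applications, pp. 248–277. World Scientific (1992)
6. Debreu, G.: A social equilibrium existence theorem. Proc. Natl. Acad. Sci. USA **38**, 886–893 (1952)
7. Blagojević, M., Schütte, C.: Topology of the generalized Nash equilibrium problem. arXiv:2507.03753 (2025)
8. Górniewicz, L.: Topological Fixed Point Theory of Multivalued Mappings. Kluwer, Dordrecht (1999)
9. von Haeseler, F., Peitgen, H.-O., Skordev, G.: Lefschetz fixed point theorem for acyclic maps with multiplicity. Topol. Methods Nonlinear Anal. **19**, 339–374 (2002)
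10. Bourgin, D.G.: Cones and Vietoris–Begle type theorems. Trans. Amer. Math. Soc. **174**, 155–183 (1972)
11. Bredon, G.E.: Sheaf Theory, 2nd edn. Springer, New York (1997)
12. Hurewicz, W., Wallman, H.: Dimension Theory. Princeton University Press, Princeton (1941)
13. Eda, K., Kawamura, K.: Homotopy and homology groups of the $n$-dimensional Hawaiian earring. Fund. Math. **165**, 17–28 (2000)
14. Fuchs, L.: Infinite Abelian Groups, vol. I. Academic Press, New York (1970)
15. Dranishnikov, A.N.: Cohomological dimension theory of compact metric spaces. arXiv:math/0501523 (2005)
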